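# Self-Adaptation Converges Linearly: An Effective-Fitness View of Evolution Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-adaptive evolution strategies tune their step size by selection alone: every candidate carries a randomly mutated step size, and those of the best candidates are inherited. The mechanism dates from the 1970s and reappears in Population-Based Training. Its linear convergence has nevertheless rested on approximate dynamics, or on a sign found by simulation, even for the sphere function. We prove global linear convergence of the standard $(\mu/\mu,\lambda)$ strategy with log-normal self-adaptation in two regimes. With any fixed $\lambda\ge3$ and $\mu\le\lambda/2$, and the usual mutation strength, it converges at a rate at least of order $\lambda_{\min}(H)/\operatorname{tr}H$ on every positive definite quadratic of large effective dimension. With a small constant mutation strength and a population of order $(d\kappa)^\eta$, for any $\eta>0$, it converges at a rate at least of order $1/(d\kappa)$ on every smooth strongly convex function, in every dimension $d$ and for every condition number $\kappa$. Both proofs average out the search direction and study the effective fitness that remains.

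**Contents.** 1 Introduction · 2 Modelling self-adaptive search · 3 Two-time-scale limit · 4 Linear convergence with a fixed population · 5 Conclusion and outlook · Appendices A–C

## 1 Introduction

Many learning systems let selection choose their hyperparameters. In Population-Based Training (PBT), successful models pass on perturbed copies of their learning rates (Jaderberg et al., 2017). The oldest instance of this principle is *self-adaptation* in evolution strategies (Rechenberg, 1973; Schwefel, 1981), a family of derivative-free methods also used for policy search (Salimans et al., 2017). Each candidate is generated with its own mutated step size. The step size is never scored, and survives only if its candidate does.

The accepted account of why this works is progress-rate theory. Beyer (1995) derived approximate evolution equations on the sphere and predicted linear convergence, and Beyer and Melkozerov (2014) extended the prediction to ellipsoids. These equations agree well with experiments, but their approximation errors are not controlled.

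Rigorous results are weaker. Auger (2005) proved that $t^{-1}\log|x_t|$ has a limit for the $(1,\lambda)$ strategy on the sphere. This is often quoted as linear convergence, but the theorem allows either convergence or divergence, and the sign is obtained numerically. Semenov and Terkel (2003) treated a one-dimensional problem by a Lyapunov argument that also relies on numerical checks. Hansen (2006) analysed linear objectives. Running-time bounds for self-adaptation exist on discrete benchmarks (Doerr et al., 2021).

More is known when the step size follows an explicit rule. The $(1+1)$ strategy with a success rule converges linearly on smooth strongly convex functions (Akimoto et al., 2022; Morinaga et al., 2024). It never accepts a worse point, and the proofs use this. For strategies with recombination and rules based on step lengths, Touré et al. (2023) proved that a rate exists, again without its sign. Gissler (2026) obtained the sign for one such rule on quadratics, with a learning rate and damping chosen according to the Hessian. To our knowledge, no linear convergence guarantee is known for log-normal self-adaptation.

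We supply one by using an idea from the theory of PBT. Borghi, Im and Pareschi (2026) observed that, once a fast variable is averaged out, selection acts on the slow variables through an *effective fitness*, the logarithm of the averaged selection weight. Here the fast variable is the search direction and the weight is the indicator of survival. For a convex objective, the effective fitness is then built from Gaussian measures of convex sets, which can be estimated without reference to the dimension.

The paper makes three contributions.

- **Large populations (Theorem 4).** In the many-agent limit, every generation increases the effective fitness by an amount that does not depend on the convex objective. A coupling transfers this gain to finite populations. The result is a bound of $O((d\kappa)^{1+\eta}\log(1/\varepsilon))$ evaluations for all smooth strongly convex functions.
- **Two-time-scale reduction (Lemma 6).** For a fixed population, we bound the selection pressure on the step size in every state, including those where the Gaussian approximation of progress-rate theory fails.
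- **Fixed populations (Theorem 8 and Corollary 9).** We prove linear convergence with the usual parameters for all $\lambda\ge3$. This covers the $(1,\lambda)$ strategy on the high-dimensional sphere, and allows ellipsoids of arbitrarily large condition number.

Section 2 describes the algorithm and treats large populations. Section 3 averages the dynamics for a fixed population, and Section 4 deduces convergence. Section 5 lists what remains open. Proofs are in the appendices.

## 2 Modelling self-adaptive search

### 2.1 The selection–mutation mechanism

The state consists of a point $x\in\mathbb R^d$ and a step size $\sigma>0$. The parameters are integers $1\le\mu\le\lambda/2$ and a mutation strength $\tau>0$, usually $1/\sqrt d$ or $1/\sqrt{2d}$.

> **Algorithm 1: the $(\mu/\mu,\lambda)$ strategy with self-adaptation.** Given $(x_0,\sigma_0)$, repeat for $t=0,1,\dots$
>
> 1. *Mutation.* For $i=1,\dots,\lambda$, draw independently $\xi_i\sim\mathcal N(0,1)$ and $z_i\sim\mathcal N(0,I_d)$. Set $r_i=e^{\tau\xi_i}$ and $x^i=x_t+\sigma_tr_iz_i$.
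> 2. *Selection.* Let $I$ index the $\mu$ smallest values $f(x^i)$.
> 3. *Recombination.* Set $x_{t+1}=\frac1\mu\sum_{i\in I}x^i$ and $\sigma_{t+1}=\frac1\mu\sum_{i\in I}\sigma_tr_i$.

The case $\mu=1$ is the $(1,\lambda)$ strategy. The parent is always discarded, so $f(x_t)$ can increase. Only ranks are used, so the iterates do not change if $f$ is composed with a strictly increasing function.

A hat denotes an average over $I$, and a prime denotes the next generation. One step thus reads
$$x'=x+\sigma\,\widehat{rz},\qquad \sigma'=\sigma e^{S},\qquad S:=\log\widehat r .$$

**Assumption 1.** *The function $f$ is $m$-strongly convex with $L$-Lipschitz gradient. We write $\kappa=L/m$ and normalise so that $\min f=f(0)=0$.*

The initial state enters our bounds only through
$$\Lambda_0:=\frac{\big(f(x_0)+Ld\sigma_0^2/\tau^2\big)^{3/2}}{\sigma_0\sqrt L}.$$

### 2.2 Description in the many-agent limit

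Let $\vartheta=\mu/\lambda$, and let $(\xi,z)$ and $r=e^{\tau\xi}$ describe a generic offspring. Define $q=q(x,\sigma)$ as the $\vartheta$-quantile of $f(x+\sigma rz)$. As $\lambda\to\infty$ with $\vartheta$ fixed, an offspring survives exactly when $rz$ lies in the convex set
$$K=\{w: f(x+\sigma w)\le q\}.$$
Let $\nu$ be the law of $(\xi,z)$ given $rz\in K$. The update $(\widehat{rz},S)$ becomes
$$\bar a=\mathbb E_\nu[rz],\qquad \bar s=\log\mathbb E_\nu r .$$
We define the effective fitness of a displacement $a$ and a change $s$ of the log step size by
$$\overline{\mathcal F}(a,s):=\log\Psi(a,s),\qquad \Psi(a,s):=\mathbb P(a+e^srz\in K).$$
The quantile decreases exactly when the update increases $\overline{\mathcal F}$. Akimoto and Ollivier (2013) proved monotonicity of quantiles for natural-gradient updates, and we borrow their use of Jensen's inequality. We need a strict gain, and we face an additional obstacle. Averaging log-normal variables raises $\log\sigma$ by about $\tau^2/2$, even when the step size ought to fall.

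Convexity overcomes this bias. Let $\gamma$ be the standard Gaussian measure, and set
$$\chi(A):=\frac{d}{d\alpha}\log\gamma(\alpha A)\Big|_{\alpha=1}.$$

**Lemma 2.** *Let $A$ be closed and convex, with $p=\gamma(A)>0$. Let $b$ and $\Sigma$ be the mean and covariance of $\gamma(\cdot\,|A)$. Then $\chi(A)=\operatorname{tr}(I_d-\Sigma)-|b|^2$ and $p\,\chi(A)\ge-1$. If $p\le0.51$, then $\operatorname{tr}(I_d-\Sigma)\ge0.53$.*

So either the survivors point in a useful direction, or selection favours smaller steps with a strength above $1/2$. For symmetric sets, $\chi$ is the total convex influence of De et al. (2022) up to normalisation, and the isoperimetric part of our proof follows their inradius bound.

**Lemma 3.** *For every $\vartheta_0\in(0,1/2]$ there is $\tau_0>0$ with the following property. If $\tau\le\tau_0$ and $K\subset\mathbb R^d$ is closed and convex with $\mathbb P(rz\in K)=\vartheta\in[\vartheta_0,1/2]$, then*
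$$\overline{\mathcal F}(\bar a,\bar s)\ge\overline{\mathcal F}(0,0)+\tau^2/100 .$$

### 2.3 Finite populations and convergence

**Theorem 4.** *Let $\vartheta_0\in(0,1/2]$ and $\eta>0$. There are $\tau_0,c,C>0$, depending only on $\vartheta_0$ and $\eta$, such that the following holds in every dimension. Under Assumption 1, if*
$$\tau\le\tau_0,\qquad \vartheta_0\le\mu/\lambda\le1/2,\qquad \mu\ge C\tau^{-10}(d\kappa)^\eta,$$
*then, for every initial state and every $t\geq0$,*
$$\mathbb Ef(x_t)\le C\kappa\Lambda_0\exp\Big(-\frac{c\,\tau^8\,t}{d\kappa}\Big).$$

For constant $\tau$, accuracy $\varepsilon$ costs $O((d\kappa)^{1+\eta}\log(\kappa\Lambda_0/\varepsilon))$ evaluations. Up to the factor $(d\kappa)^\eta$ and the argument of the logarithm, this is the bound for unaccelerated Gaussian random search with known $L$ (Nesterov and Spokoiny, 2017).

The population may be far smaller than $d$. In that case $\widehat{rz}$ is not close to $\bar a$, since the error has size about $\sqrt{d/\mu}$. An optimal transport coupling shows that this error is an isotropic Gaussian vector plus a remainder of size $\mu^{-1/2}$. The Gaussian part acts on $\Psi$ only as a slight increase of the step size. Appendix B gives the proof.

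## 3 Two-time-scale limit

We now fix $\mu$ and $\lambda$. Directions are redrawn in every generation, whereas $\log\sigma$ changes by $O(\tau)$. Let $Q$ be the $\mu$-th smallest value among $\lambda-1$ offspring, and set
$$p(s,\ell):=\gamma\{z: f(x+\sigma e^sz)\le\ell\}.$$
An additional offspring with step size $\sigma e^s$ survives with probability $\mathbb E\,p(s,Q)$. Its effective fitness is
$$\overline{\mathcal F}_\lambda(s):=\log\Big(\frac\lambda\mu\,\mathbb E\,p(s,Q)\Big).$$
By exchangeability, the mutation $\tau\xi$ of a randomly chosen survivor has law $e^{\overline{\mathcal F}_\lambda(s)}\mathcal N(0,\tau^2)(ds)$. Gaussian integration by parts gives the selection pressure
$$D:=\frac{\mathbb E\,\widehat\xi}{\tau}=\frac{\lambda}{\mu\tau}\,\mathbb E[\xi\,p(\tau\xi,Q)]=\frac\lambda\mu\,\mathbb E[\partial_sp(\tau\xi,Q)].\tag{1}$$

**Assumption 5.** *The function $f$ is $C^2$, and $h\le\operatorname{tr}\nabla^2f\le\rho h$ everywhere, for some $h>0$ and $\rho\ge1$.*

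The ratio $h/L$ is an effective dimension. For quadratics we may take $\rho=1$. Write
$$g=\nabla f(x),\qquad \zeta=\langle g/|g|,z\rangle,\qquad u=\frac{\sigma h}{|g|},\qquad \Gamma=\min\Big\{\frac mh,\tau^2\Big\}.$$
If $g=0$, we set $u=\infty$ and use any unit vector to define $\zeta$. With $\zeta_{i:\lambda}$ the increasing order statistics of $\lambda$ standard normal variables, put
$$k_1=-\frac1\mu\sum_{i\le\mu}\mathbb E\zeta_{i:\lambda},\qquad k_2=\frac1\mu\sum_{i\le\mu}\mathbb E\zeta_{i:\lambda}^2-1,\qquad w_\pm=k_2+\frac12\pm\frac1{2\mu}.$$

**Lemma 6.** *Fix $\mu,\lambda,\rho$. Consider any sequence of dimensions, objectives satisfying Assumptions 1 and 5, states and mutation strengths, along which $\tau\to0$, $L/h\to0$ and $u\to u_\infty\in[0,\infty]$.*

1. *We have $\limsup D\le k_2-k_1u_\infty$. In particular, $D\to-\infty$ if $u_\infty=\infty$.*
2. *If $u_\infty<\infty$, then $\mathbb E\,\widehat{r\zeta}\to-k_1$, $\ \mathbb E\,\widehat{\xi^2}\to1$ and $\mathbb E(\widehat\xi\,)^2\to1/\mu$.*
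3. *If $h\sigma^2/(\Gamma f(x))\to0$, then $u_\infty=0$ and $D\to k_2$.*

The expression $k_2-k_1u$ is the selection term in the self-adaptation response of Beyer (1995). The difficulty in justifying it is that $D$ is a derivative, so an approximation of the offspring distribution does not control it. We use the log-concavity of $p(s,\ell)$ in $e^{-s}$, which bounds derivatives by secants. No relation between $\tau$ and $L/h$ is then needed.

**Remark 7.** For a quadratic with $|g|$ frozen, the lemma suggests the diffusion $d\log u=(w_--k_1u)\,dt+dB_t$ on the time scale $\tau^{-2}$. The step size therefore fluctuates by constant factors however small $\tau$ is, and a deterministic approximation cannot suffice. This formal limit is not used below.

## 4 Linear convergence with a fixed population

For large $u$ the objective increases on average, but $\sigma^2$ decreases. For small $u$ the reverse holds. We show that a combination $f+ah\sigma^2/\tau^2$ decreases in every state.

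**Theorem 8.** *Fix $\lambda\ge3$, $\mu\le\lambda/2$ and $\rho\ge1$ such that*
$$\rho\,w_+<2\mu k_1^2.\tag{2}$$
*There are $\delta_0,c,C>0$, depending only on $\mu,\lambda,\rho$, such that the following holds. Under Assumptions 1 and 5, if $\tau\le\delta_0$ and $L/h\le\delta_0$, then, for every initial state and every $t\geq0$,*
$$\mathbb Ef(x_t)\le C\Lambda_0\exp\Big(-c\,t\min\Big\{\frac mh,\tau^2\Big\}\Big).$$

Condition (2) always holds for quadratics, and recombination extends it to other functions.

**Corollary 9.** *Fix $\lambda\ge3$ and $\mu\le\lambda/2$, and let $1/\sqrt{2d}\le\tau\le1/\sqrt d$. There are $d_0,c,C>0$, depending only on $\lambda$, such that:*

1. *If $f(x)=\frac12x^\top Hx$ with $H\succ0$ and $\operatorname{tr}H\ge d_0\|H\|$, then $\mathbb Ef(x_t)\le C\Lambda_0\exp(-c\,t\,\lambda_{\min}(H)/\operatorname{tr}H)$.*
2. *If $f\in C^2$ satisfies Assumption 1 with $\kappa\le\mu/2$, and $d\ge d_0$, then $\mathbb Ef(x_t)\le C\Lambda_0e^{-ct/d}$.*

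The proofs are in Appendix C. By Markov's inequality and the Borel–Cantelli lemma, each bound also gives an almost sure rate. On the sphere with $d\ge d_0$, for instance,
$$\limsup_{t\to\infty}\frac1t\log|x_t|\le-\frac c{2d}\qquad\text{almost surely}.$$
This determines the sign of the rate. The order $1/d$ is optimal for comparison-based methods with a fixed population (Teytaud and Gelly, 2006).

**Remark 10.** The only excluded pair with $\mu\le\lambda/2$ is $(\mu,\lambda)=(1,2)$. There $w_-=0$, so the log step size has no upward drift on a linear function (Hansen, 2006).

## 5 Conclusion and outlook

Selection on objective values is enough to tune a step size for linear convergence. Both proofs obtain this from the effective fitness. Its log-concavity controls the selection pressure in small populations, and Gaussian isoperimetry guarantees a gain in large ones.

We have not computed the thresholds $\tau_0$, $\delta_0$ and $d_0$, or optimised the powers of $\tau$ in Theorem 4. Neither theorem covers a small population when the effective dimension is small or when (2) fails. It would also be useful to treat populations that keep several parents without recombining them, as PBT does.

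## Appendix A. Notation

We write $\phi$ and $\Phi$ for the standard normal density and distribution function, and $\|\cdot\|_j$ for the $L^j$ norm. One-step expectations are conditional on the current state. We always take $\tau\le1/2$. Assumption 1 gives $2mf\le|\nabla f|^2\le2Lf$. Level sets of $f$ are null, so ties have probability zero.

We use the following standard facts, with constants $C_j$ independent of the dimension. For (F2)–(F4), see Bakry et al. (2014).

- **(F1)** Marginals of log-concave functions are log-concave. In particular, $\alpha\mapsto\gamma(\alpha A)$ is log-concave on $(0,\infty)$ for convex $A$ (Prékopa, 1973).
- **(F2)** A probability measure with a log-concave density relative to $\gamma$ has covariance at most the identity. Under it, $\operatorname{Var}F\le\mathbb E|\nabla F|^2$, and every 1-Lipschitz $F$ satisfies $\|F-\mathbb EF\|_j\le C_j$.
- **(F3)** Talagrand's inequality: $z\sim\gamma(\cdot\,|A)$ can be coupled with $G\sim\gamma$ so that $\mathbb E|z-G|^2\le2\log(1/\gamma(A))$.
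- **(F4)** Gaussian isoperimetry: the $\epsilon$-neighbourhood of $A$ has measure at least $\Phi(\Phi^{-1}(\gamma(A))+\epsilon)$.
- **(F5)** A nonnegative variable with a log-concave density satisfies $\operatorname{Var}X\le(\mathbb EX)^2$ (Karlin et al., 1961).
- **(F6)** The Marcinkiewicz–Zygmund inequality: centred i.i.d. Euclidean vectors satisfy $\|\frac1\mu\sum_{i\le\mu}X_i\|_j\le C_j\|X_1\|_j/\sqrt\mu$ for $j\ge2$.

Applying Cauchy–Schwarz in each direction gives, for any event $E$,
$$\big|\mathbb E[F(\xi)\,z\,\mathbf 1_E]\big|\le\|F(\xi)\|_2\,\mathbb P(E)^{1/2}.\tag{3}$$
Comparing shifted Gaussians in $z$, and then in $\xi$, gives
$$d_{\rm TV}\big(a+e^srz,\ \tilde a+e^{\tilde s}rz\big)\le e^{-s}|a-\tilde a|+|s-\tilde s|/\tau.\tag{4}$$

## Appendix B. Proof of Theorem 4: large populations

Constants in this appendix depend only on $\vartheta_0$, on the moment order $j$ where indicated, and in the last step on $\eta$.

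### B.1 Preliminaries

*Proof of Lemma 2.* Differentiating $\gamma(\alpha A)=\alpha^d(2\pi)^{-d/2}\int_Ae^{-\alpha^2|z|^2/2}dz$ gives
$$\chi(A)=d-\mathbb E[\,|z|^2\mid A]=T-|b|^2,\qquad T:=\operatorname{tr}(I_d-\Sigma).$$
By (F2), $T\ge0$. By (F3), $|b|^2\le2\log(1/p)$. Hence $p\chi\ge-2p\log(1/p)\ge-1$.

Suppose $p\le0.51$, and let $R$ be the distance from $b$ to the boundary of $A$. For $\alpha\ge1$, the set $b+\alpha(A-b)=A+(\alpha-1)(A-b)$ contains the $(\alpha-1)R$-neighbourhood of $A$. By the same change of variables, its measure has derivative $p\,(d-\mathbb E[\langle z,z-b\rangle\mid A])=pT$ at $\alpha=1$. So (F4) gives
$$T\ge R\,\frac{\phi(\Phi^{-1}(p))}{p}\ge0.78\,R,$$
because the ratio decreases in $p$ and exceeds $0.78$ at $p=0.51$.

Let $n$ be an outer unit normal at a boundary point nearest to $b$. Under $\gamma(\cdot\,|A)$, the variable $R-\langle n,z-b\rangle$ is nonnegative and log-concave, with mean $R$. By (F5), $n^\top\Sigma n\le R^2$. Since $I_d-\Sigma\succeq0$, we get $T\ge1-R^2$. Use this bound for $R\le0.685$ and the previous one otherwise. ∎

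### B.2 Limit $\lambda\to\infty$

*Proof of Lemma 3.* Put $b=\mathbb E_\nu z$, $b_1=\mathbb E_\nu[\xi z]$, $\bar\xi=\mathbb E_\nu\xi$ and $v=\operatorname{Var}_\nu\xi$. These are bounded by (3) and the fact that $\nu$ has density at most $1/\vartheta_0$. Taylor expansion gives
$$\bar s=\tau\bar\xi+\tfrac12\tau^2v+O(\tau^3),\tag{5}$$
and, with errors measured in Euclidean norm,
$$\bar a=b+\tau b_1+O(\tau^2),\qquad \mathbb E_\nu[z/r]=b-\tau b_1+O(\tau^2),\qquad \mathbb E_\nu r^{-2}=1+O(\tau).$$

*Change of measure.* Let $\beta=\bar s/\tau$. The law of $(\xi+\beta,\ \bar a+e^{\bar s}rz)$ has a density relative to the law of $(\xi,rz)$. At the point $(\xi,rz)$, its logarithm is
$$\beta\xi-\frac{\beta^2}2+\frac{\langle\bar a,z\rangle}{r}-\frac{|\bar a|^2}{2r^2}.$$
The $\nu$-expectation of this density is $\Psi(\bar a,\bar s)/\vartheta$. Apply Jensen's inequality and the identity $\beta\bar\xi-\beta^2/2=\bar\xi^2/2-(\beta-\bar\xi)^2/2$. Inserting the expansions, and absorbing cross terms by Young's inequality, we obtain for small $\tau$
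$$\log\frac{\Psi(\bar a,\bar s)}\vartheta\ge\frac{|b|^2}4+\frac{\bar\xi^2}2-\frac{\tau^2v^2}8-C\tau^2|b_1|^2-C\tau^3.\tag{6}$$
This proves the claim if $|b|^2+\bar\xi^2\ge C_1\tau^2$, for a sufficiently large $C_1$.

*The nearly stationary case.* Suppose instead that $|b|,|\bar\xi|=O(\tau)$. Then $0\in K$ for small $\tau$. Otherwise $\langle n,\cdot\rangle\ge0$ on $K$ for some unit vector $n$, and $\mathbb P(0\le\langle n,z\rangle\le\vartheta)\le\vartheta/2$ would force $\langle n,b\rangle\ge\vartheta/2$.

The sets $K/r$ are therefore nested, and $p_\xi:=\gamma(K/r)$ is nonincreasing in $\xi$. For an independent copy $\tilde\xi$,
$$\mathbb E\big[|\xi-\tilde\xi|\,|p_\xi-p_{\tilde\xi}|\big]=2\vartheta|\bar\xi|=O(\tau).$$
Splitting at $|\xi-\tilde\xi|=\sqrt\tau$ gives $\mathbb E|p_\xi-p_{\tilde\xi}|=O(\sqrt\tau)$.

Let $M_\xi=\int_{K/r}z\,d\gamma$. Nestedness and (3) give $|M_\xi-M_{\tilde\xi}|^2\le|p_\xi-p_{\tilde\xi}|$. Also $\mathbb Ep_\xi=\vartheta$ and $\mathbb EM_\xi=\vartheta b=O(\tau)$. Hence
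$$\|p_\xi-\vartheta\|_2+\|M_\xi\|_2=O(\tau^{1/4}).$$
It follows that $b_1=o(1)$ and $v=1+o(1)$ as $\tau\to0$, uniformly in $K$ and $d$.

Moreover, with probability $1-o(1)$ over $\xi$, we have $p_\xi=\vartheta+o(1)\le0.51$, and the barycentre $M_\xi/p_\xi$ is $o(1)$. Lemma 2 then gives $\chi(K/r)\ge0.53-o(1)$. For all other $\xi$, nestedness gives $\chi(K/r)\ge0$. Integrating by parts,
$$\bar\xi=-\frac\tau\vartheta\,\mathbb E[p_\xi\,\chi(K/r)]\le-(0.53-o(1))\,\tau.$$
The right side of (6) is thus at least $(0.53^2/2-1/8-o(1))\tau^2$, which exceeds $\tau^2/100$ for small $\tau$. ∎

### B.3 Finite populations

**Lemma 11.** *Let $\tau$ be small and $\mu\ge\tau^{-10}$. For every $j$, the event*
$$\mathcal E=\Big\{\Psi(\widehat{rz},S)\ge\vartheta(1+\tau^2/200),\quad |S-\bar s|\le\tau^2/10\Big\}$$
*has probability at least $1-C_j\mu^{-j}$.*

*Proof.* Let $\ell$ be the $(\mu+1)$-th smallest offspring value. Put $K_\ell=\{w:f(x+\sigma w)\le\ell\}$, and let $U$ be the probability that an independent $rz$ lies in $K_\ell$. Then $U$ is a uniform order statistic, and $\|U-\vartheta\|_j\le C_j\mu^{-1/2}$. We may therefore restrict to $|U-\vartheta|\le\vartheta_0/2$, and all norms below are taken on this event.

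Given $\ell$, the survivors, in random order, are i.i.d. with the law $\nu_\ell$ of $(\xi,z)$ given $rz\in K_\ell$. Since $K$ and $K_\ell$ are nested, (3) and Cauchy–Schwarz give
$$|\mathbb E_{\nu_\ell}[rz]-\bar a|+\tau^{-1}|\mathbb E_{\nu_\ell}r-e^{\bar s}|\le C|U-\vartheta|^{1/2}.\tag{7}$$
Together with (F6), applied to $(r_i-1)/\tau$, this yields
$$\|\widehat r-e^{\bar s}\|_j\le C_j\tau\mu^{-1/4}.\tag{8}$$

By (4), the function $\psi=\Psi(\cdot,\bar s)$ is 2-Lipschitz. We claim that
$$\|\psi(\widehat{rz})-\psi(\bar a)\|_j\le C_j\mu^{-1/4}.\tag{9}$$
Condition also on the survivors' mutations $\xi_1,\dots,\xi_\mu$. Their directions are then independent, with laws $\gamma(\cdot\,|K_\ell/r_i)$. Let $p_i=\gamma(K_\ell/r_i)$, and let $\bar z_i$ be the conditional mean of $z_i$. Under $\nu_\ell$, the mutation $\xi_i$ has density $p_i/U$ relative to $\mathcal N(0,1)$. So $r_i$ and $\log(1/p_i)$ have bounded moments of every order.

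*Concentration.* As a function of $(z_1,\dots,z_\mu)$, the quantity $\psi(\widehat{rz})$ is $2\omega$-Lipschitz, where $\omega^2=\mu^{-2}\sum_ir_i^2$. By (F2), it differs from its conditional mean by at most $C_j\mu^{-1/2}$ in $L^j$.

*Coupling.* By (F3), write $z_i=G_i+\bar z_i+e_i$, independently for each $i$. Here $G_i\sim\gamma$, and $e_i$ is centred with $|\bar z_i|^2+\mathbb E|e_i|^2\le2\log(1/p_i)$. Then
$$\widehat{rz}=\omega G+\frac1\mu\sum_ir_i\bar z_i+\frac1\mu\sum_ir_ie_i,\qquad G\sim\gamma.$$
The last term has conditional $L^2$ norm at most $\mu^{-1}(2\sum_ir_i^2\log(1/p_i))^{1/2}$, which is at most $C_j\mu^{-1/2}$ in $L^j$. The middle term is within $C_j\mu^{-1/4}$ of $\bar a$ in $L^j$, by (F6) and (7). Up to these errors, the conditional mean of $\psi(\widehat{rz})$ equals
$$\mathbb E_G\,\psi(\bar a+\omega G)=\mathbb P\big(\bar a+(e^{2\bar s}r^2+\omega^2)^{1/2}z\in K\big).$$
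The variable $e^{2\bar s}r^2$ has a unimodal density bounded by $C/\tau$. Shifting it by $\omega^2$ changes its law by at most $C\omega^2/\tau$ in total variation. Since $\|\omega^2\|_j\le C_j/\mu$, we obtain (9).

Finally, $|\Psi(\widehat{rz},S)-\psi(\widehat{rz})|\le|S-\bar s|/\tau$ by (4). The result follows from Lemma 3, (8), (9) and Markov's inequality with high moments, because $\mu^{-1/4}\tau^{-2}\le\mu^{-1/20}$. ∎

### B.4 Drift argument

*Size of the quantile.* We have
$$c\,m(|x|^2+\sigma^2)\le q\le2f(x)+2Ld\sigma^2.\tag{10}$$
The upper bound follows from Markov's inequality and smoothness, since $\vartheta\le1/2$. For the lower bound, $|x+\sigma rz|\le\sqrt{2q/m}$ with probability at least $\vartheta_0$. The projection of $rz$ on the direction of $x$ has bounded density and bounded variance. The first property gives $\sigma\le C\sqrt{q/m}$, and the second gives $|x|\le\sqrt{2q/m}+C\sigma$.

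Set $y=\sqrt{mq}/(Ld\sigma)$. Large $y$ means that the step size is too small.

*Decrease of the quantile.* On $\mathcal E$ we have $q'\le q$ and $|S|\le C\tau$. By (10), $|x'|\le C\sqrt{q/m}$. Let $X=x'+\sigma'rz$ be a new offspring, and let $\epsilon\le1/2$. Convexity gives $f((1-\epsilon)X)\le(1-\epsilon)f(X)$. By (4) and (10), the laws of $X$ and $(1-\epsilon)X$ are within $C\epsilon\sqrt{q/m}/(\tau\sigma)$ in total variation. Hence
$$\mathbb P\big(f(X)\le(1-\epsilon)q\big)\ge\vartheta\Big(1+\frac{\tau^2}{200}\Big)-\frac{C\epsilon\,d\kappa y}{\tau}.$$
By (10), $d\kappa y\ge c$. So $\epsilon=c\tau^3/(d\kappa y)$ is admissible, and
$$q'\le\Big(1-\frac{c\tau^3}{d\kappa y}\Big)q\qquad\text{on }\mathcal E.\tag{11}$$

*Recovery from small step sizes.* Let $y\ge2$. Then (10) gives $f(x)\ge q/4$, so $Ld\sigma/|g|\le\sqrt2/y$, with $g$ and $\zeta$ as in Section 3. Consequently
$$\frac{f(x+\sigma rz)-f(x)}{\sigma|g|}=r\zeta+R,\qquad R\ge0,\quad \mathbb ER\le C/y.$$
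The event $\{rz\in K\}$ is contained in $E=\{r\zeta\le b\}$, where $b=(q-f(x))/(\sigma|g|)$. Splitting at $R=y^{-1/2}$ shows that their difference has probability $O(y^{-1/2})$.

If $b\le0$, then $\mathbb E[\xi\mathbf 1_E]=\mathbb E[\xi\,\Phi(b/r)]\ge0$. If $b>0$, then $\vartheta\le1/2$ implies that $E$ differs from $\{\zeta\le0\}$ by probability $O(y^{-1/2})$. In both cases, Cauchy–Schwarz gives $\bar\xi\ge-Cy^{-1/4}$. Also $|\Phi(b/r)-\Phi(b)|\le\tau|\xi|$, so $v=1+O(\tau+y^{-1/4})$.

Take $Y=C_2\tau^{-4}$ with $C_2$ large. For $y\ge Y$ and small $\tau$, (5) gives $\bar s\ge0.35\,\tau^2$. Therefore
$$S\ge\tau^2/4\qquad\text{on }\mathcal E,\text{ if }y\ge Y.\tag{12}$$

*Lyapunov function.* We penalise small step sizes, in the spirit of Akimoto et al. (2018). Let
$$W=q\,\max\{1,y/Y\}^\theta,\qquad \theta=\frac{\theta_0\tau^6}{d\kappa}.$$
On $\mathcal E$ we have $y'\le ye^{-S}$. If $y\ge2Y$, then (12) gives $W'\le e^{-\theta\tau^2/4}W$. If $y<2Y$, then (11) gives $W'\le(1-c\tau^7/(d\kappa))e^{C\theta\tau}W$. For small $\theta_0$, both cases yield
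$$W'\le\Big(1-\frac{2c\tau^8}{d\kappa}\Big)W\qquad\text{on }\mathcal E.$$

On the whole probability space, (10) gives
$$q'/q\le C\kappa\Big(1+\max_ir_i^2(|z_i|^2+d)\Big),\qquad \sigma/\sigma'\le\max_ir_i^{-1}.$$
Since $W'/W\le\max\{1,q'/q\}^{3/2}\max\{1,\sigma/\sigma'\}$, it follows that $\|W'/W\|_2\le C(d\kappa\lambda)^3$. By Lemma 11 and Cauchy–Schwarz, the complement of $\mathcal E$ contributes at most $C_j(d\kappa\mu)^3\mu^{-j}$ to $\mathbb EW'/W$.

We have $d\kappa\le\mu^{1/\eta}$ and $\tau^{-8}\le\mu$. Choose $j\ge5+4/\eta$, and then the constant in the lower bound on $\mu$. This makes the contribution at most $c\tau^8/(d\kappa)$, so
$$\mathbb EW'\le\big(1-c\tau^8/(d\kappa)\big)W.$$
Finally, (10) gives $f(x)\le C\kappa W$ and $W_0\le q_0\max\{1,y_0\}\le C\Lambda_0$. Iteration proves Theorem 4. ∎

## Appendix C. Proof of Theorem 8: fixed populations

Constants in this appendix depend only on $\mu,\lambda,\rho$ and the moment order. We assume $L\le h$.

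### C.1 Preliminaries

*The nonlinear part of $f$.* Let $B(w)=f(x+w)-f(x)-\langle g,w\rangle\ge0$ and $M(\omega)=\mathbb EB(\omega z)$. Integration by parts gives
$$M'(\omega)=\omega\,\mathbb E\operatorname{tr}\nabla^2f(x+\omega z)\in[h\omega,\rho h\omega].$$
Since $|\nabla B|^2\le2LB$, the function $\sqrt B$ is $\sqrt{L/2}$-Lipschitz. By (F2),
$$\operatorname{Var}B(\omega z)\le\rho Lh\omega^4,\qquad \|B(\omega z)\|_j\le C_jh\omega^2.\tag{13}$$
We can therefore write
$$f(x+\sigma e^sz)-f(x)-M(\sigma)=\sigma|g|e^s\zeta+h\sigma^2\big(N(s)+E_s\big).\tag{14}$$
Here $\|E_s\|_2\le e^{2s}\sqrt{\rho L/h}$, and the deterministic term $N(s)$ lies between $(e^{2s}-1)/2$ and $\rho(e^{2s}-1)/2$.

*Secant bounds.* Let $A=\{z:f(x+\sigma e^sz)\le\ell\}$ with $\ell>0$. Lemma 2 gives $\partial_sp=-p\,\chi(A)\le1$. By (F1), for every $\alpha>1$,
$$\frac1{\alpha-1}\log\frac{p(s-\log\alpha,\ell)}{p(s,\ell)}\le\chi(A)\le2\log\frac{p(s,\ell)}{p(s+\log2,\ell)}.\tag{15}$$

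*Order statistics.* Let $Q_0$ be the $\mu$-th smallest of $\lambda-1$ standard normal variables. A random one of the $\mu$ smallest among $\lambda$ has density $\frac\lambda\mu\phi(w)\mathbb P(Q_0>w)$. Hence
$$k_1=\frac\lambda\mu\mathbb E\phi(Q_0)>0,\qquad k_2=-\frac\lambda\mu\mathbb E[Q_0\phi(Q_0)].\tag{16}$$
The density of $Q_0$ is proportional to $\Phi^{\mu-1}(1-\Phi)^{\lambda-1-\mu}\phi$. Comparing its values at $\pm w$ shows that $k_2\ge0$, with strict inequality if $\mu<\lambda/2$. So $w_->0$ whenever $\lambda\ge3$. This density is log-concave, and hence so is $\mathbb P(Q_0>w)$. The variance bound in (F2) then gives $k_2\le k_1^2$.

### C.2 Limit $\tau\to0$

*Proof of Lemma 6.* We use Skorokhod's representation to turn convergence in law into almost sure convergence. Since $\partial_sp\le1$, upper limits can be taken inside (1).

*The case $u_\infty<\infty$.* Divide (14) by $\sigma|g|$. The normalised offspring values are $\zeta_i+o(1)$ in probability. With probability tending to one, $I$ therefore indexes the $\mu$ smallest $\zeta_i$. That index set is independent of the mutations. Part 2 follows by uniform integrability.

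The normalised threshold $(Q-f(x)-M(\sigma))/(\sigma|g|)$ tends to $Q_0$. By (14), $p(\tau\xi,Q)\to\Phi(Q_0)$ and
$$\liminf p(\tau\xi-\log\alpha,Q)\ge\Phi\Big(\alpha\Big(Q_0+\frac{u_\infty}2(1-\alpha^{-2})\Big)\Big).$$
Use the first bound in (15), and then let $\alpha\downarrow1$. We obtain
$$\limsup\partial_sp(\tau\xi,Q)\le-\phi(Q_0)(Q_0+u_\infty).$$
With (1) and (16), this proves part 1 in this case.

*The case $u_\infty=\infty$.* Divide (14) by $h\sigma^2$. The normalised offspring values, and hence the normalised threshold, tend to zero. For fixed $\alpha>1$, it follows that $p(s-\log\alpha,Q)\to1$, uniformly for $s=O(\tau)$.

Let $\beta=\mathbb E_\xi\,p(\tau\xi,Q)$. Its law is $\mathrm{Beta}(\mu,\lambda-\mu)$ throughout the sequence, so we may assume that it converges almost surely to a limit in $(0,1)$. Fix such a realisation. Choose $b>0$ so that eventually $\mathbb P(|\xi|>b)<\min\{\beta,1-\beta\}/4$, and put $J=[-b\tau,b\tau]$. By continuity and the definition of $\beta$, the function $p(\cdot,Q)$ takes a value in $[\beta/2,(1+\beta)/2]$ somewhere on $J$. There are two possibilities.

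- It stays in $[\beta/4,(3+\beta)/4]$ on $J$. Then (15) eventually gives $-\partial_sp\ge c(\beta)/(\alpha-1)$ on $J$, for every fixed $\alpha>1$.
- It leaves this interval. Then its variation on $J$ is at least $\min\{\beta,1-\beta\}/4$, of which at most $2b\tau$ is upward.

It follows that $\tau^{-1}\int_J(\partial_sp)_-\,ds\to\infty$. Therefore
$$\mathbb E_\xi\,\partial_sp(\tau\xi,Q)\le1-\frac{\phi(b)}\tau\int_J(\partial_sp)_-\,ds\to-\infty,$$
and $D\to-\infty$.

*Small step sizes.* Under the hypothesis of part 3,
$$\frac{h\sigma}{\sqrt{mf(x)}}\to0,\qquad \frac{\sigma^2|g|^2}{f(x)^2}\le\frac{2h\sigma^2}{f(x)}=o(\tau^2).\tag{17}$$
The first limit gives $u\to0$. By (14), the concave functions $\alpha\mapsto\log p(-\log\alpha,Q)$ converge pointwise to $\log\Phi(\alpha Q_0)$. Their derivatives therefore converge locally uniformly, and
$$\partial_sp(\tau\xi,Q)\to-Q_0\phi(Q_0).$$

To apply Fatou's lemma, we show that eventually
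$$\partial_sp(s,\ell)\ge-8\qquad\text{for }|s|\le1,\ \ell\ge f(x)/2.\tag{18}$$
Put $\omega=\sigma e^s$ and $p=p(s,\ell)$. Let $\tilde x$ be the point of $\{f\le\ell\}$ nearest to $x$. A half-space bound gives $|\tilde x-x|^2\le2\omega^2\log(1/p)$. Also $f(\tilde x)=\min\{\ell,f(x)\}$, so $|\nabla f(\tilde x)|\ge\sqrt{mf(x)}$.

Expand $f(\tilde x+2\omega z)$ about $\tilde x$. The linear term is at most $-2\omega|\nabla f(\tilde x)|$ with probability $\Phi(-1)>1/7$. The remainder has mean at most $2\rho h\omega^2$, which is $o(\omega|\nabla f(\tilde x)|)$ by (17). So eventually $\mathbb P(f(\tilde x+2\omega z)\le\ell)\ge1/7$.

For any set $A$ and vector $a$, Cauchy–Schwarz gives $\gamma(A)\ge\mathbb P(a+z\in A)^2e^{-|a|^2}$. Taking $a=(\tilde x-x)/(2\omega)$, we get $p(s+\log2,\ell)\ge\sqrt p/49\ge p/49$. The second bound in (15) now proves (18).

By convexity, $Q<f(x)/2$ requires $\sigma|g|r_i|\zeta_i|>f(x)/2$ for some $i$. By (17), this has probability $o(\tau^2)$. In $\mathbb E[\xi\,p(\tau\xi,Q)]$, we can thus discard this event and clip $\tau\xi$ to $[-1,1]$, at a total cost of $o(\tau)$. Integration by parts then gives
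$$D=\frac\lambda\mu\,\mathbb E\big[\partial_sp(\tau\xi,Q);\ |\tau\xi|<1,\ Q\ge f(x)/2\big]+o(1).$$
Fatou's lemma and (16) yield $\liminf D\ge k_2$. Part 1 gives the matching upper bound. ∎

### C.3 Drift argument

*One-step expansions.* Taylor's formula, with remainders controlled by $\max_i|\xi_i|$, gives
$$\mathbb ES=\tau^2\Big(D+\tfrac12\mathbb E\widehat{\xi^2}-\tfrac12\mathbb E(\widehat\xi\,)^2\Big)+O(\tau^3),\tag{19}$$
$$\mathbb Ee^{2S}-1=\tau^2\Big(2D+\mathbb E\widehat{\xi^2}+\mathbb E(\widehat\xi\,)^2\Big)+O(\tau^3).\tag{20}$$

Next, $f(x')-f(x)=\sigma|g|\,\widehat{r\zeta}+B(\sigma\widehat{rz})$. For any fixed set of $\mu$ indices, the average of the $r_iz_i$ is Gaussian given the mutations. Its variance per coordinate tends to $1/\mu$ in every $L^j$. Apply (13) to each of the finitely many index sets. As $\tau,L/h\to0$, uniformly in the state,
$$\mathbb E[f(x')-f(x)]\le\sigma|g|\,\mathbb E\widehat{r\zeta}+h\sigma^2\Big(\frac\rho{2\mu}+o(1)\Big).\tag{21}$$

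*A supermartingale.* Let
$$V=f(x)+\frac{ah\sigma^2}{\tau^2},\qquad a=\frac{\rho}{4\mu w_+}.$$
We claim that there are $c_1,\delta_0>0$ such that, in every state,
$$\mathbb EV'-V\le-c_1h\sigma^2\qquad\text{if }\tau,L/h\le\delta_0.\tag{22}$$
Otherwise there is a sequence as in Lemma 6 with $\mathbb EV'-V\ge-o(h\sigma^2)$. If $u_\infty=\infty$, then Lemma 6, (20) and (21) give $(\mathbb EV'-V)/(h\sigma^2)\to-\infty$, a contradiction. If $u_\infty<\infty$, they give
$$\limsup\frac{\mathbb EV'-V}{\sigma|g|}\le-k_1+\frac{\rho u_\infty}{2\mu}+2au_\infty(w_+-k_1u_\infty)\le-k_1+\frac{\rho w_+}{2\mu k_1}.$$
The last step maximises over $u_\infty$. The result is negative by (2), which is again a contradiction.

*Recovery from small step sizes.* In this appendix, set $y^2=\Gamma V/(h\sigma^2)$. If $y^2\ge2a$, then $f(x)\ge V/2$, and so $h\sigma^2/(\Gamma f(x))\le2/y^2$. Parts 2 and 3 of Lemma 6, with (19) and the same argument by contradiction, provide $Y\ge1$ such that
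$$\mathbb ES\ge w_-\tau^2/2\qquad\text{if }y\ge Y,\tag{23}$$
after decreasing $\delta_0$ if necessary.

Let $Z=V'/V-1$. By (13),
$$\|V'-V\|_j\le C_j(\sigma|g|+h\sigma^2/\tau)\le C_j\sqrt{h\sigma^2V},$$
where we used $|g|^2\le2hV$ and $h\sigma^2\le\tau^2V/a$. Together with (22), this gives
$$\|Z\|_j\le C_j\tau\min\{1,1/y\},\qquad \|S\|_j\le C_j\tau,\qquad \mathbb EZ\le-c_1\Gamma/y^2.\tag{24}$$

*Lyapunov function.* Fix a $C^2$ function $G$ with $0\le G'\le1$, such that $G=0$ on $(-\infty,0]$ and $G'=1$ on $[1,\infty)$. Put
$$l=\log(y/Y),\qquad W=Ve^{\theta G(l)},\qquad \theta=\theta_0\Gamma/\tau^2\le\theta_0\le1.$$
The increment of $l$ is $\delta=\frac12\log(1+Z)-S$. Writing $P=e^{\theta(G(l+\delta)-G(l))}-1$, we have
$$W'/W=(1+Z)+(1+Z)P.$$

Let $\mathcal A=\{|Z|,|S|\le1/4\}$. By (24), $\mathbb P(\mathcal A^c)\le C\tau^6$. Since $P\le\theta e^\delta$, the complement of $\mathcal A$ contributes at most $C\theta\tau^3$ to $\mathbb E[(1+Z)P]$. On $\mathcal A$ we have $|\delta|\le|Z|+|S|\le1/2$, and
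$$P\le\theta G'(l)\,\delta+C\theta(\mathbf 1_{l<2}+\theta)\,\delta^2.$$
If $G'(l)>0$, then $y>Y$. Using $\delta\le Z/2-S$, (23) and (24), we find
$$\mathbb E[(1+Z)\delta;\mathcal A]\le-\frac{w_-\tau^2}2+\frac{C\tau^2}Y+C\tau^3\le-\frac{w_-\tau^2}4,$$
once $Y$ is large and $\delta_0$ is small. Altogether,
$$\frac{\mathbb EW'}W\le1-\frac{c_1\Gamma}{y^2}-\theta_0\Gamma\Big(\frac{w_-}4G'(l)-C(\mathbf 1_{l<2}+\theta_0+\tau)\Big).$$

If $l\ge2$, the bracket is at least $w_-/8$ for small $\theta_0$ and $\delta_0$. If $l<2$, then $y<e^2Y$, and the term $c_1\Gamma/y^2$ dominates for small $\theta_0$. In both cases $\mathbb EW'\le(1-c\Gamma)W$.

Finally, $f(x)\le W$. Since $L\le h\le Ld$, we also have $W_0\le V_0\max\{1,y_0\}\le C\Lambda_0$. Iteration proves Theorem 8. ∎

### C.4 Additional proofs

*Proof of Corollary 9.* We first check (2), using $k_2\le k_1^2$.

- If $\mu=1$ and $\lambda=3$, then $w_+=1+\sqrt3/(2\pi)<9/(2\pi)=2k_1^2$.
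- If $\mu=1$ and $\lambda\ge4$, then $k_1\ge-\mathbb E\zeta_{1:4}=6\pi^{-3/2}\arctan\sqrt2>1$. Hence $w_+\le k_1^2+1<2k_1^2$.
- If $\mu\ge2$, the mean of the $\mu$ smallest variables is at most the mean of the minima of $\mu$ disjoint pairs. So $k_1\ge1/\sqrt\pi$, and $w_+\le k_1^2+3/4<4k_1^2$.

Thus (2) holds with $\rho=\max\{1,\mu/2\}$.

For part 1, take $h=\operatorname{tr}H$, $m=\lambda_{\min}(H)$ and $L=\|H\|$. Then $d\ge h/L\ge d_0$, so $\tau$ and $L/h$ are below $\delta_0$ for large $d_0$. Also $\tau^2\ge1/(2d)\ge m/(2h)$, so $\Gamma\ge m/(2h)$.

For part 2, take $h=md$. Then $\operatorname{tr}\nabla^2f\le\kappa h\le\rho h$, $\ L/h\le\mu/(2d)$ and $\Gamma\ge1/(2d)$. Theorem 8 gives both claims. ∎
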